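# Sharp complexity of projected gradient decomposition with column generation for network equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact decomposition algorithm of Cassioli, Di Lorenzo and Sciandrone, which combines gradient projection, an Armijo line search and column generation. Its known convergence theorem states that limit points are optimal. For convex continuously differentiable objectives on products of compact convex sets, we strengthen this to an explicit iteration bound, under a weaker assumption on the restricted feasible sets. For network equilibrium with separable, nondecreasing, Lipschitz costs, the bound is $O(\min\{S/\epsilon,\epsilon^{-3}\})$, where $\epsilon$ is the accuracy and $S$ bounds the number of paths handled in one iteration. The constant depends on the block schedule, path length, demand, cost bounds and line search parameters, but not on the number of paths. We prove a matching lower bound for large $S$, small $\epsilon$ and Armijo searches with initial stepsize parameter at least one. It holds with one origin-destination pair and an all-or-nothing starting point, with ties broken by path index. Both bounds extend to every concave modulus of continuity of the costs.

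**Keywords:** network equilibrium, decomposition method, column generation, projected gradient, worst-case complexity.

## 1 Introduction

A network equilibrium model describes how a given demand spreads over a congested network when every user takes a cheapest route. Consider a directed graph with $P$ origin-destination (OD) pairs, and suppose that the cost $s_i$ of arc $i$ is a continuous, nonnegative, nondecreasing function of the flow on that arc. Let $x$ be the vector of path flows and $H$ the arc-path incidence matrix. The equilibria are the solutions of

$$
\min_x\ f(x)=\sum_i\int_0^{(Hx)_i}s_i(z)\,dz,\qquad \mathbf 1^Tx_{(l)}=d_l,\quad x_{(l)}\ge0,\quad l=1,\dots,P, \tag{1}
$$

where $x_{(l)}$ collects the paths of pair $l$ and $d_l$ is its demand. The partial derivatives of $f$ are the path costs.

Problem (1) may have exponentially many variables. Cassioli, Di Lorenzo and Sciandrone [7] proposed an Inexact Decomposition Algorithm (IDA) that never enumerates them. It selects a block of OD pairs, keeps the used paths together with a shortest path for each pair, and takes one projected gradient step in these variables. Their main result [7, Proposition 1] is that every limit point is optimal. Global convergence was later proved for related path-based methods in [8, 9]. We know of no iteration bound for IDA.

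Bounds of order $1/\epsilon$ are available for cyclic block gradient projection [3, 10]. They require projection onto whole blocks and involve a Euclidean Lipschitz constant of $\nabla f$, which in (1) can be proportional to the number of paths. The simplex gradient steps of [6] also have dimension-dependent guarantees. Frank-Wolfe methods attain order $1/\epsilon$ without enumerating paths [12], and their block versions are analysed in [2, 4, 5], but they use different directions.

The closest earlier estimate is due to Hughes [11], who obtained a worst-case error $O(k^{-1/3})$ for a broad class of feasible direction methods with quadratic subproblems and Goldstein steps. His setting has a Lipschitz gradient and no decomposition. Our one-step estimate follows the same idea. To control the blocks that are not being updated, we adapt the use of cocoercivity in [5].

We determine the worst-case complexity of IDA, without modifying the algorithm. Let $\omega_0$ be a concave modulus of continuity of the arc costs, let $S\le\infty$ bound the number of paths handled in one iteration, and put $Z=\min\{\sqrt S,1/\epsilon\}$. We show that accuracy $\epsilon$ is reached within

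$$
\frac{C\,Z}{\omega_0^{-1}\big(\epsilon/(CZ)\big)}
$$

iterations. Here $C$ depends on the block schedule, path length, demand, cost bound and line search parameters, and not on the number of paths. This follows from a general result that contains [7, Proposition 1].

We also show that the expression is sharp, up to the constants, for large $S$, small $\epsilon$ and initial stepsize parameter $\lambda\ge1$. The hard networks depend on $\epsilon$. The run starts from a single path and breaks ties by index, so the algorithm itself generates all the paths that slow it down. For Lipschitz costs the sharp order is $\min\{S/\epsilon,\epsilon^{-3}\}$. In particular, when $S$ is unrestricted, the worst case of IDA is strictly worse than that of the Frank-Wolfe method.

Section 2 treats the general decomposition scheme, and Section 3 applies the result to network equilibrium. Section 4 presents the lower bounds, and Section 5 concludes. Appendix A contains the line search estimates, and Appendix B two deferred proofs.

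## 2 Complexity of inexact decomposition with restricted feasible sets

We consider

$$
\min f(x),\qquad x\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_L, \tag{2}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable and the sets $\mathcal F_h$ are nonempty, compact and convex. The optimal value is $f^\star$. To each $x\in\mathcal F$ and each $h$ is associated a closed convex *restricted set* with $x_{(h)}\in\mathcal F_h(x)\subseteq\mathcal F_h$.

**Algorithm IDA** [7]. Given $x^0\in\mathcal F$, for $k=0,1,\dots$:

1. Select a block $h=h^k$.
2. Let $\hat x$ be the Euclidean projection of $x^k_{(h)}-\nabla_{(h)}f(x^k)$ onto $\mathcal F_h(x^k)$. Set $d^k_{(h)}=\hat x-x^k_{(h)}$, and set the other blocks of $d^k$ to zero.
3. Set $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ is given by the Armijo search of Appendix A, with parameters $\lambda>0$, $\delta\in(0,1)$ and $\gamma\in(0,1/2)$.

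We measure optimality by the gaps

$$
G_h(x)=\max_{z\in\mathcal F_h}\nabla_{(h)}f(x)^T(x_{(h)}-z),\qquad G(x)=\sum_{h=1}^LG_h(x).
$$

They are continuous, and $f(x)-f^\star\le G(x)$ by convexity. We write $\hat G_h(x)$ for the same maximum taken over $\mathcal F_h(x)$.

**Assumption 1.** *There is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $G_h(x)\ge t$ implies $\hat G_h(x)\ge\psi(t)$, for all $h$, $x\in\mathcal F$ and $t>0$.*

**Assumption 2.** *There is an integer $M$ such that every block is selected in any $M$ consecutive iterations.*

Assumption 2 is the selection rule of [7]. Assumption 1 permits infinitely many restricted sets, and it is implied by the corresponding hypothesis of [7]. The proof of this fact is in Appendix B.

**Proposition 1.** *Suppose that for each $h$ the following conditions of [7] hold.*

*(i) There are finitely many distinct sets $\mathcal F_h(x)$.*

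*(ii) Whenever feasible points $x^j$ converge to $\bar x$ and $\bar x_{(h)}$ minimizes $f(\bar x_{(1)},\dots,\cdot\,,\dots,\bar x_{(L)})$ over $\mathcal F_h(x^j)$ for all large $j$, it also minimizes this function over $\mathcal F_h$.*

*Then Assumption 1 holds.*

To state a bound free of the dimension, we measure smoothness in a second norm. Let $\|\cdot\|$ be the Euclidean norm, and let $\|\cdot\|_\circ$ be any norm in which $\mathcal F$ has diameter at most one.

By a *modulus* we mean a concave increasing bijection $\omega$ of $[0,\infty)$. Its inverse is convex, so $\omega^{-1}(t)/t$ is nondecreasing. Fix a modulus such that

$$
(\nabla f(x)-\nabla f(z))^Tv\le\omega(\|x-z\|_\circ)\,\|v\|_\circ\qquad\forall x,z\in\mathcal F^+,\ v\in\mathbb R^n, \tag{3}
$$

where $\mathcal F^+=\mathcal F+(\mathcal F-\mathcal F)$. Such a modulus always exists, because $\nabla f$ is uniformly continuous on this compact convex set.

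Let $D>0$ bound the Euclidean diameters of the sets $\mathcal F_h$, and let $\Gamma$ bound $G$ on $\mathcal F$. Let $\kappa\in(0,\infty]$ satisfy $\|d^k\|_\circ\le\kappa\|d^k\|$ whenever $d^k\ne0$. Put $\bar D=D+\sqrt\Gamma$ and $\lambda_0=\min\{1,\lambda\}$. For $t>0$ define

$$
b=\frac{\psi(t/(2L))}{\bar D},\qquad q=\max\Big\{b^2,\frac b\kappa\Big\},\qquad\theta=\frac t{4LM},
$$

$$
\Delta(t)=\gamma\min\big\{\lambda_0b^2,\ \ \delta q\,\omega^{-1}(q/2),\ \ \theta\,\omega^{-1}(\theta)\big\}>0. \tag{4}
$$

Finally, let $J(\epsilon)$ be the total number of indices $k$ with $G(x^k)\ge\epsilon$. Since $f(x^k)$ is nonincreasing, we have $f(x^k)-f^\star<\epsilon$ for all $k\ge J(\epsilon)$.

**Proposition 2.** *Let $\{x^k\}$ be generated by IDA under Assumptions 1 and 2, and let $\epsilon>0$.*

*(i) We have $J(\epsilon)\le M(f(x^0)-f^\star)/\Delta(\epsilon)$. In particular, $G(x^k)\to0$ and every limit point solves (2).*

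*(ii) If $\psi$ is linear, then $J(\epsilon)\le4M\epsilon/\Delta(\epsilon)$.*

*Proof.* We first show that, for $t>0$,

$$
G(x^k)\ge t\quad\Longrightarrow\quad f(x^k)-f(x^{k+M})\ge\Delta(t). \tag{5}
$$

Choose $h$ with $G_h(x^k)\ge t/L$. There is a vector $v$, supported on block $h$, with $x^k+v\in\mathcal F$ and $-\nabla f(x^k)^Tv\ge t/L$. Let $j\in\{k,\dots,k+M-1\}$ be the first index with $h^j=h$. Then $x^j_{(h)}=x^k_{(h)}$, so $x^j+v\in\mathcal F$.

If $G_h(x^j)\ge t/(2L)$, then $\hat G_h(x^j)\ge\bar Db$. By Proposition 7(i) in Appendix A, iteration $j$ decreases $f$ by at least $\Delta(t)$.

Otherwise $-\nabla f(x^j)^Tv<t/(2L)$, and hence

$$
\sum_{i=k}^{j-1}(\nabla f(x^{i+1})-\nabla f(x^i))^Tv>\frac t{2L}.
$$

One of the terms is at least $2\theta$. By Proposition 7(ii), the corresponding iteration decreases $f$ by at least $\Delta(t)$. This proves (5).

Now fix a residue class modulo $M$, and let $k_1<\dots<k_m$ be indices in that class with $G(x^{k_j})\ge\epsilon$. Summing (5) gives $m\Delta(\epsilon)\le f(x^0)-f^\star$. There are $M$ classes, so (i) follows.

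If $\psi$ is linear, then $b/t$ and $\theta/t$ are constant and $q/t$ is nondecreasing. Thus $\Delta(t)/t^2$ is nondecreasing. Put $k_{m+1}=k_m+M$ and $w_j=f(x^{k_j})-f^\star+\epsilon$. For $j\le m$ we have $w_j\le2G(x^{k_j})$, so (5) gives

$$
w_j-w_{j+1}\ge\frac{\Delta(\epsilon)}{\epsilon^2}\,G(x^{k_j})^2\ge\frac{\Delta(\epsilon)}{4\epsilon^2}\,w_j^2 .
$$

Therefore $1/w_{j+1}-1/w_j\ge\Delta(\epsilon)/(4\epsilon^2)$. Since $w_{m+1}\ge\epsilon$, summation yields $m\le4\epsilon/\Delta(\epsilon)$, which proves (ii). □

Propositions 1 and 2(i) together contain [7, Proposition 1].

## 3 Complexity of the algorithms for network equilibrium

Three versions of IDA for problem (1) are given in [7]. A block is one OD pair in IDA-OD, all pairs with a common origin in IDA-O, and all pairs in PG. Blocks are visited cyclically, so Assumption 2 holds with $M$ equal to the length of one sweep. For PG we have $L=M=1$.

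The *working set* of an iteration contains, for each pair in the selected block, the paths with positive flow and one shortest path. The restricted set consists of the feasible flows supported on the working set.

Let $\bar d$ be the total demand, and suppose that every path has at most $\nu$ arcs. Choose a number $\bar s$ and a modulus $\omega_0$ such that, for all arcs and all $y,y'\in[0,\bar d]$,

$$
0\le s_i(y)\le\bar s,\qquad|s_i(y)-s_i(y')|\le\omega_0(|y-y'|),\qquad\omega_0(1)\ge4. \tag{6}
$$

Continuity of the costs makes this possible. The last inequality is a normalization, and it implies $\omega_0^{-1}(t)\le t/4$ for $0\le t\le4$.

**Proposition 3.** *Apply IDA-OD, IDA-O or PG to (1), from any feasible point, and assume (6). Suppose that every working set has at most $S$ paths, where $S=\infty$ is allowed. For $0<\epsilon\le1$ put $Z=\min\{\sqrt S,1/\epsilon\}$. Then*

$$
J(\epsilon)\le\frac{C\,Z}{\omega_0^{-1}\big(\epsilon/(CZ)\big)}, \tag{7}
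$$

*where $C$ depends only on $L,M,\nu,\bar d,\bar s,\lambda,\gamma,\delta$.*

*Proof.* Extend each cost by constants outside $[0,\bar d]$. The maximum defining $G_h$ is attained by loading shortest paths, so $\hat G_h=G_h$ and we may take $\psi(t)=t$.

Take $\|v\|_\circ=\|v\|_1/(2\bar d)$. Between $x$ and $z$, each arc flow changes by at most $\|x-z\|_1$, so each path cost changes by at most $\nu\,\omega_0(\|x-z\|_1)$. We may therefore use

$$
\omega(t)=2\bar d\nu\,\omega_0(2\bar dt),\qquad D=\sqrt2\,\bar d,\qquad\Gamma=\bar d\nu\bar s,\qquad\kappa=\frac{\sqrt S}{2\bar d}.
$$

Let $c_1,c_2,c_3$ denote positive constants depending only on the listed data. In (4) with $t=\epsilon$ we have $b=c_1\epsilon$. Both $q$ and $\theta$ are at least $c_2\epsilon/Z$, because $\epsilon/Z=\max\{\epsilon^2,\epsilon/\sqrt S\}$ and $Z\ge1$.

Moreover, $\omega^{-1}(t)=\omega_0^{-1}(t/(2\bar d\nu))/(2\bar d)$, and $\epsilon^2\ge(\epsilon/Z)\,\omega_0^{-1}(\epsilon/Z)$ by (6). Hence

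$$
\Delta(\epsilon)\ge c_3\,\frac\epsilon Z\,\omega_0^{-1}\Big(c_3\frac\epsilon Z\Big),
$$

and Proposition 2(ii) gives (7). □

The main special cases of (7) are the following.

| Arc costs | At most $S$ paths in a working set | No bound on the working sets |
|---|---|---|
| Lipschitz | $O(\min\{S/\epsilon,\ \epsilon^{-3}\})$ | $O(\epsilon^{-3})$ |
| Hölder with exponent $a\in(0,1]$ | $O(Z^{1+1/a}\epsilon^{-1/a})$ | $O(\epsilon^{-1-2/a})$ |

The first row covers BPR costs with exponents at least one.

The experiments in [7] are stopped on the relative gap $G(x)/\sum_iy_is_i(y_i)$, where $y=Hx$. Its denominator is at least $f^\star$. Thus, when $f^\star>0$, at most $J(\epsilon f^\star)$ iterates have relative gap $\epsilon$ or more.

## 4 Worst-case networks

The networks in this section have one OD pair, so the three algorithms coincide. Let $g=\nabla f(x)$ and $\sigma=-g^Td$. We use three elementary facts.

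**(a) Direction.** Let $\tau$ be the mean of $g_j$ over the working set. If $x_j+\tau-g_j\ge0$ on that set, then $d_j=\tau-g_j$ there, and $\sigma=\|d\|^2$.

**(b) Stepsize.** With $y=Hx$, put

$$
R(t)=f(x+td)-f(x)+t\sigma=\sum_i\int_{y_i}^{y_i+t(Hd)_i}\big(s_i(z)-s_i(y_i)\big)\,dz .
$$

Each term of the sum is nonnegative, and $R(t)/t$ is nondecreasing. The Armijo test reads $R(t)\le(1-\gamma)t\sigma$. For $\lambda=1$, the search returns $\delta^j$ exactly when $\delta^j$ passes the test and either $j=0$ or $\delta^{j-1}$ fails.

**(c) Invariance.** Adding the same constant to all path costs changes neither the iterates nor $f-f^\star$, so we may work temporarily with negative costs. Multiplying the demand by $E>0$ and replacing each $s_i(y)$ by $Es_i(y/E)$ multiplies the iterates by $E$ and $f$ by $E^2$.

Finally, suppose that (a) applies throughout a run with $\lambda=1$. The same run is obtained with any $\lambda>1$ after dividing the costs by $\lambda$: the direction becomes $d/\lambda$, and the first trial point is still $x+d$. It therefore suffices to construct examples for $\lambda=1$.

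### 4.1 A periodic regime with short steps

The examples rest on the zigzagging familiar from steepest descent [1]. Two large groups of paths exchange flow and force short steps, while a third transfer, which carries the error, hardly advances.

Suppose that the paths consist of a path $u$, a set $A$ of $r$ paths, and two sets $B'$ and $B''$ of $N$ paths each. Define

$$
v=\tfrac1r\mathbf 1_A-\mathbf 1_u,\qquad w=\mathbf 1_{B'}-\mathbf 1_{B''},
$$

$$
\rho=\frac{(1-\gamma)(1+\delta)}2,\qquad p=\sqrt{\frac\rho{2N}},\qquad e=\sqrt{\frac{(1-\rho)r}{r+1}}. \tag{8}
$$

Then $v^Tw=0$, $\|pw\|^2=\rho$ and $\|ev\|^2=1-\rho$.

**Proposition 4.** *Let $\lambda=1$, let the demand be $\Lambda\ge4$, and let $\beta\le\delta$ be a power of $\delta$. Let $\bar x$ be a positive feasible point with $\bar x_u\ge3\Lambda/4$ and $\bar x_j>p$ on $B'\cup B''$. Suppose that, for some constant $c$,*

$$
\nabla f(\bar x+tv-t'w)=c\mathbf 1-ev+(p-2t'/\beta)\,w \tag{9}
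$$

*whenever $0\le t\le\Lambda/2$ and $|t'|\le\beta p/\delta$. Then IDA started at $\bar x$ satisfies $f(x^k)-f^\star\ge e\Lambda/4$ for all $k\le\Lambda/(4\beta)$.*

*Proof.* We show by induction that $x^k=\bar x+k\beta ev-t'_kw$, where $t'_k=0$ for even $k$ and $t'_k=\beta p$ for odd $k$.

At such a point all paths are used. Fact (a) gives $d^k=ev-(-1)^kpw$ and $\sigma=1$. By (9), $R(t)=\rho t^2/\beta$ for $0\le t\le\beta/\delta$. Since $\rho\le1-\gamma<\rho/\delta$, the search returns $\beta$, which completes the induction.

The point $x^k+(\Lambda/4)v$ is feasible. By (9), its objective value is lower than $f(x^k)$ by $e\|v\|^2\Lambda/4\ge e\Lambda/4$. □

### 4.2 Small networks with affine costs

If the starting point may use many paths, a very small network is enough.

**Proposition 5.** *Fix $\gamma\in(0,1/2)$, $\delta\in(0,1)$ and $\lambda\ge1$. For all sufficiently small $\epsilon$ there is a network with one OD pair, unit demand and $O(\log(1/\epsilon))$ arcs that has the following properties. Its costs are affine, with slopes in $[0,2]$ and values in $[0,3]$. From a suitable feasible point, IDA needs $\Omega(\epsilon^{-3})$ iterations to reach $f(x^k)-f^\star<\epsilon$.*

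*Proof.* Take $\lambda=1$, $r=1$, $N=2^j$ with $j$ large, and $\Lambda=c=12\sqrt N$. Let $\beta$ be the smallest power of $\delta$ with $\beta N\ge1$.

The path $u$ and the path in $A$ are single arcs with constant costs $c+e$ and $c-e$. Each of $B'$ and $B''$ is formed by one arc followed by $j$ consecutive pairs of parallel arcs of zero cost. The two initial arcs have costs

$$
c\pm p+\frac2{\beta N}\Big(y-\frac\Lambda{12}\Big),
$$

with the plus sign for $B'$. Let $\bar x$ put $3\Lambda/4$ on $u$ and spread $\Lambda/12$ evenly over each of $A$, $B'$ and $B''$.

The hypotheses of Proposition 4 hold. After scaling by $E=1/\Lambda$, the error is at least $e/(48\sqrt N)$ for all $k\le3\delta N^{3/2}$. It remains to choose the largest $j$ with $e/(48\sqrt N)\ge\epsilon$. □

### 4.3 The lower bound from an all-or-nothing assignment

In practice IDA starts from an *all-or-nothing* assignment, which here places the whole demand on a shortest path of the empty network. At most one path is then added per iteration. The next result shows that (7) is sharp even for this initialization. Its proof is in Appendix B.

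**Proposition 6.** *Fix $\gamma\in(0,1/2)$, $\delta\in(0,1)$ and $\lambda\ge1$. There is a constant $C$, depending only on these parameters, with the following property.*

*Let $\omega_0$ be any modulus with $\omega_0(1)\ge4$, let $C\le S\le\infty$ and $0<\epsilon\le1/C$, and put $Z=\min\{\sqrt S,1/\epsilon\}$. There is a network with one OD pair, unit demand and at most $S$ paths, satisfying (6) with $\nu=\bar s=2$, on which*

$$
f(x^k)-f^\star\ge\epsilon\qquad\text{for all}\quad k\le\frac{Z}{C\,\omega_0^{-1}(C\epsilon/Z)}. \tag{10}
$$

*Here IDA starts from the all-or-nothing assignment, and ties between shortest paths are broken by smallest index.*

On these networks the constant of Proposition 3 depends only on the line search parameters. Hence, for $\lambda\ge1$, large $S$ and small $\epsilon$, every entry of the table in Section 3 has the exact worst-case order, both for the gap and for the objective error.

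## 5 Conclusion

We have replaced the limit point theorem for IDA by an explicit iteration bound. The bound requires no additional smoothness and uses a weaker assumption on the restricted sets. For network equilibrium with separable costs it does not depend on the number of paths, and for $\lambda\ge1$ it is sharp in the accuracy, the working set size and the modulus of continuity.

With Lipschitz costs, IDA has the Frank-Wolfe order $1/\epsilon$ as long as the working sets stay bounded. This is consistent with the small average numbers of active paths reported in [7]. Column generation alone does not keep the working sets small, and the worst case is of order $\epsilon^{-3}$. We have not determined the optimal dependence on $L$ and $M$, or a lower bound for $\lambda<1$.

## A Estimates for the Armijo line search

Let $\sigma_k=-\nabla f(x^k)^Td^k$. If $d^k=0$, the point is left unchanged. Otherwise the first trial step is the smaller of $\lambda$ and the largest feasible step along $d^k$; it is at least $\lambda_0$. The trial step $t$ is multiplied by $\delta$ until

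$$
f(x^k+td^k)\le f(x^k)-\gamma t\sigma_k ,
$$

and the accepted value is $\alpha_k$.

Integrating (3) gives, for $x$ and $x+v$ in $\mathcal F^+$,

$$
f(x+v)\le f(x)+\nabla f(x)^Tv+\|v\|_\circ\,\omega(\|v\|_\circ). \tag{11}
$$

**Proposition 7.** *The following hold at every iteration of IDA.*

*(i) If $\hat G_{h^k}(x^k)\ge\bar Db$ with $b>0$, and $q=\max\{b^2,b/\kappa\}$, then*

$$
f(x^k)-f(x^{k+1})\ge\gamma\min\{\lambda_0b^2,\ \delta q\,\omega^{-1}(q/2)\}.
$$

*(ii) If $v\in\mathcal F-\mathcal F$ and $(\nabla f(x^{k+1})-\nabla f(x^k))^Tv\ge2\theta>0$, then*

$$
f(x^k)-f(x^{k+1})\ge\gamma\theta\,\omega^{-1}(\theta).
$$

*Proof.* In both cases the decrease is at least $\gamma\alpha_k\sigma_k$, so we bound $\alpha_k\sigma_k$ from below.

**(i)** Put $h=h^k$ and $g=\nabla_{(h)}f(x^k)$. The projection inequality gives

$$
g^T(\hat x-z)\le(d^k_{(h)})^T(z-\hat x)\qquad\forall z\in\mathcal F_h(x^k).
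$$

The choice $z=x^k_{(h)}$ yields $\|d^k\|^2\le\sigma_k$. Maximizing over $z$ yields $\hat G_h(x^k)\le\sigma_k+D\|d^k\|$. Since $\sigma_k\le\Gamma$, we obtain $\hat G_h(x^k)\le\bar D\sqrt{\sigma_k}$, and so $\sigma_k\ge b^2$.

As $\|d^k\|_\circ\le\min\{1,\kappa\sqrt{\sigma_k}\}$, it follows that $\sigma_k/\|d^k\|_\circ\ge q$.

If the first trial step is accepted, then $\alpha_k\sigma_k\ge\lambda_0b^2$. Otherwise $t=\alpha_k/\delta$ was rejected, and (11) implies

$$
\omega(t\|d^k\|_\circ)>(1-\gamma)\frac{\sigma_k}{\|d^k\|_\circ}\ge\frac q2.
$$

Therefore $\alpha_k\sigma_k\ge\delta q\,t\|d^k\|_\circ\ge\delta q\,\omega^{-1}(q/2)$.

**(ii)** By (3) we have $2\theta\le\omega(1)$. Hence $t=\omega^{-1}(\theta)\le1$ and $x^{k+1}-tv\in\mathcal F^+$. Convexity at $x^k$ and inequality (11) at $x^{k+1}$ give

$$
f(x^k)-\alpha_k\sigma_k-t\nabla f(x^k)^Tv\ \le\ f(x^{k+1}-tv)\ \le\ f(x^{k+1})-t\nabla f(x^{k+1})^Tv+t\theta .
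$$

Since $f(x^{k+1})\le f(x^k)$, we conclude that $\alpha_k\sigma_k\ge2t\theta-t\theta=\theta\,\omega^{-1}(\theta)$. □

## B Proofs of Propositions 1 and 6

### Proof of Proposition 1

Let $\psi(t)$ be the smaller of $t$ and the infimum of $\hat G_h(x)$ over all $h$ and $x\in\mathcal F$ with $G_h(x)\ge t$. This function is nondecreasing, and we must show that it is positive.

Suppose that $\psi(t)=0$. By compactness and (i), there are an index $h$, a set $\mathcal C$ and points $x^j\to\bar x$ with

$$
\mathcal F_h(x^j)=\mathcal C,\qquad G_h(x^j)\ge t,\qquad\hat G_h(x^j)\to0.
$$

In the limit, $\bar x_{(h)}\in\mathcal C$ and $\nabla_{(h)}f(\bar x)^T(\bar x_{(h)}-z)\le0$ for all $z\in\mathcal C$. By convexity, $\bar x_{(h)}$ is a block minimizer over $\mathcal C$, and by (ii) it is one over $\mathcal F_h$. Thus $G_h(\bar x)=0$, which contradicts the continuity of $G_h$. □

### Proof of Proposition 6

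By fact (c) we may take $\lambda=1$. For $\lambda>1$, apply the construction with $\lambda\epsilon$ in place of $\epsilon$ and divide the costs by $\lambda$.

The run has three phases. Unit steps first generate $5r$ paths. These paths then sustain an oscillation with steps of order $1/r$, during which about $r^2$ further paths are generated, up to a constant factor. One more unit step leads to the regime of Proposition 4. We work with a large demand $\Lambda$ and rescale at the end.

**Step 1: the network.** Let $\alpha$ be a small power of $\delta$, and set

$$
r=\Big\lceil\frac{5000}{(1-\delta)^2\alpha}\Big\rceil,\qquad N=\lfloor\alpha^{-2}\rfloor,\qquad K=4N-8r-1,\qquad\eta=\frac1{10\sqrt r},
$$

$$
\ell=2\alpha r\eta,\qquad\chi=(1/\delta-1)\ell,\qquad\mu=1+\chi,\qquad\zeta=(5r+1)\alpha\eta .
$$

Let $\Lambda\ge24r$, and define $p$ and $e$ by (8). Asymptotic notation refers to $\alpha\to0$, with constants depending only on $\gamma$ and $\delta$, and $\alpha$ is always taken sufficiently small. Thus $\eta,\ell,\chi,\zeta$ are of order $r^{-1/2}$, while $\alpha$ and $p$ are of order $1/r$. Also $4\eta<\min\{\ell/2,\chi\}$.

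The path $u$ is a single arc. The paths in $A$ consist of a common arc $a$ followed by one of $r$ parallel arcs. The paths in $B'$ and $B''$ consist of a common arc, $b'$ or $b''$ respectively, followed by one of $N$ parallel arcs. The last arc of a path is called its *private* arc.

Number the paths of $B=B'\cup B''$ from $1$ to $2N$, with odd numbers in $B'$ and even numbers in $B''$. Paths $1,\dots,4r$ are *early* and the others are *late*. The private arcs have the following costs at flow $y$.

| Path | Private cost |
|---|---|
| in $A$ | $\min\{2y-\mu,0\}$ |
| $j\in B$, $j<4r$ | $y-1$ |
| $j=4r$ | $y-1+\zeta$ |
| $j>4r$ | $y-\eta$ |

For the arc $a$ put

$$
s_a(y_\star+z)=\operatorname{sign}(z)\min\{(|z|-\ell/2)_+,\ \chi\},\qquad y_\star=r\mu-\xi_0,
$$

where $\xi_0\in[0,4\eta]$ is determined in Step 2. Provisionally, let $s_u(y)=\min\{y-2,1\}$ and $s_{b'}=s_{b''}=0$. These three costs will be modified in Step 5.

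**Step 2: an auxiliary sequence.** Put $m_k=4r+1+\lfloor k/2\rfloor$ for $0\le k\le K$, so that $m_K=2N$. Consider the box of vectors $\xi=(\xi_0,\dots,\xi_K)$ with $0\le(-1)^k\xi_k\le4\eta$. For such a vector define

$$
z_k=(-1)^k\frac\ell2+\xi_k,\qquad T_k=\frac{z_{k+1}-z_k}\alpha\quad(k<K),\qquad T_K=\frac12 .
$$

Starting from $\Sigma_0=4r(1+\alpha)\eta$, define recursively

$$
t_k=\frac{\Sigma_k+1+\eta-T_k}{m_k+1},\qquad\tau_k=t_k-\eta,\qquad\Sigma_{k+1}=\Sigma_k+\alpha(1-\tau_k-T_k). \tag{12}
$$

We show that the affine map $\xi\mapsto(\tau_k-T_k/r)_{k=0}^K$ sends the box into itself.

Since $\alpha r\ge8$, we have

$$
2r\eta\le(-1)^{k+1}T_k\le3r\eta\qquad(k<K), \tag{13}
$$

and also $|T_K|\le3r\eta$. From (12),

$$
(m_k+1)t_k=4r\eta-T_k+\alpha\sum_{j<k}(1-\tau_j)+1+O(r^{-1/2}),
$$

uniformly in $k$ and $\xi$. If $|\tau_j|<\eta$ for all $j<k$, then, using $m_k+1\ge4r+k/2$,

$$
\frac{r\eta+(1-\eta)\alpha k}{m_k+1}\le t_k\le\frac{7r\eta+2}{m_k+1}+4\alpha\le\frac74\eta+O(1/r). \tag{14}
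$$

By induction, (14) holds for all $k$, with $0<t_k<2\eta$ and $|\tau_k|<\eta$. At $k=K$ it gives

$$
(2-o(1))\alpha\le t_K=O(1/r),\qquad\text{so that}\qquad t_K>p,\quad\tau_K<0. \tag{15}
$$

By (13), $(-1)^k(\tau_k-T_k/r)\in(\eta,4\eta)$ for $k<K$. The index $K$ is odd, and $\tau_K-T_K/r=-\eta+O(1/r)$. Thus the box is mapped into itself.

By Brouwer's theorem there is a fixed point, which we use from now on. It satisfies

$$
T_k=r(\tau_k-\xi_k),\qquad s_a(y_\star+z_k)=\xi_k\quad(k\le K),\qquad(-1)^k\xi_k>\eta\quad(k<K). \tag{16}
$$

**Step 3: the first $5r$ iterations.** In the empty network $u$ has cost $-2$ and is the unique shortest path, so it receives the whole demand. In Steps 3–5, up to the point $\bar x$ defined there, the total flow withdrawn from $u$ is at most $r\mu+4r+2\alpha K+2\le6r$. Its flow therefore stays above $3\Lambda/4$, and its provisional cost equals $1$.

In each of the first $r$ iterations we have $s_a=-\chi$. The used paths of $A$ cost $-\chi$. The unused ones cost $-\chi-\mu$ and are shortest. The mean cost on the working set is $-\chi$, so by (a) the direction moves $\mu$ units from $u$ to a new path of $A$. Here $\sigma=2\mu^2$ and $R(1)\le\frac34\mu^2+\chi\mu\le\sigma/2$, so the unit step is accepted.

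After these iterations the flow on $a$ is $y_\star+\xi_0$, and every path of $A$ costs zero. From now on the flows of these paths remain above $\mu/2$, so their private costs vanish.

Each of the next $4r-1$ iterations moves one unit from $u$ to the next early path. Indeed, that path costs $-1$, and all used paths other than $u$ cost zero. The unit step is accepted because $\sigma=2$ and $R(1)=1/2$.

The following iteration adds path $4r$. The mean cost is $\zeta/(5r+1)=\alpha\eta$. We have $\sigma=2+o(1)$ and $R(1)=1/2+o(1)$, so the unit step is again accepted. The flow on $a$ increases by $r\alpha\eta=\ell/2$ and becomes $y_\star+z_0$. All early paths now cost $\alpha\eta$.

**Step 4: generation of the late paths.** Restart the iteration counter at zero. For $j\in B$ let $\tilde g^k_j$ be the cost of path $j$ at $x^k$ plus $\eta$. For a late path this number equals its flow. We prove by induction, for $0\le k\le K$, the following statements.

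- The flow on $a$ is $y_\star+z_k$, spread evenly over $A$.
- The used paths of $B$ are $1,\dots,4r+\lceil k/2\rceil$, and they satisfy $0<\tilde g_j^k<2\eta$.
- We have $\sum_{j\in B}\tilde g^k_j=\Sigma_k$ and $\|\tilde g^k\|\le7$.

They hold for $k=0$ by Step 3. Assume them for some $k$. By (16), each path of $A$ costs $\xi_k$.

If $k$ is even, the unused late paths, of cost $-\eta$, are shortest, and the first of them is added. If $k<K$ is odd, the paths of $A$ are shortest and nothing is added. If $k=K$, all paths are already used. In every case the working set consists of $u$, $A$ and the first $m_k$ paths of $B$.

By (12) and (16),

$$
(\tau_k-1)+r(\tau_k-\xi_k)+(m_kt_k-\Sigma_k)=0,
$$

so $\tau_k$ is the mean cost on the working set. Fact (a) gives

$$
d_u=\tau_k-1,\qquad d_j=T_k/r\quad(j\in A),\qquad d_j=t_k-\tilde g_j^k\quad(j\in B,\ j\le m_k). \tag{17}
$$

Its nonnegativity condition holds: $x^k+d$ has flow $t_k>0$ on the late paths of the working set, and flow $1+o(1)$ on the early paths and on $A$.

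By (14), $\sqrt{m_k}\,t_k\le0.35+4\sqrt2+o(1)<7$. As $t_k$ and the $\tilde g_j^k$ are nonnegative, we obtain $\sum_{j\in B}d_j^2\le98$. Consequently,

$$
(1-\eta)^2\le\sigma\le100 .
$$

Now let $k<K$. Along the step $\alpha$, the flow on $a$ changes by at most $3\alpha r\eta$ and its cost by at most $8\eta$. Therefore

$$
R(\alpha)\le\tfrac12\alpha^2\sigma+24\alpha r\eta^2=\tfrac12\alpha^2\sigma+0.24\,\alpha\le\tfrac12\alpha\sigma,
$$

and the step $\alpha$ passes the test.

The step $\alpha$ carries the flow on $a$ across the interval on which $s_a=0$. The step $\alpha/\delta$ carries it further by $(1/\delta-1)\alpha|T_k|\ge\chi$. The term of arc $a$ alone thus gives

$$
R(\alpha/\delta)\ge\frac{\chi^2}2=\frac{(1-\delta)^2\alpha^2r}{50\,\delta^2}\ge\frac{100\,\alpha}{\delta^2}\ge\frac\alpha\delta\,\sigma. \tag{18}
$$

Hence the search returns $\alpha$. The flow on $a$ becomes $y_\star+z_{k+1}$, and

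$$
\tilde g^{k+1}=(1-\alpha)\tilde g^k+\alpha t_k\mathbf 1_{\{1,\dots,m_k\}}. \tag{19}
$$

Together with (12) and the bound $\sqrt{m_k}\,t_k<7$, this proves the three statements for $k+1$.

**Step 5: entry into the periodic regime.** Let $\bar x=x^K+d^K$, and let $y'$ and $y''$ be its flows on $b'$ and $b''$. At $\bar x$, every private arc of $B$ costs $\tau_K$, and by (15) every path of $B$ carries more than $p$. The flow on $a$ is $y_\star+z_K+1/2$, so $s_a=\chi$ at this flow and at all larger flows.

We claim that at all earlier iterates the flows on $b'$ and $b''$ are at most $y'-1/5$ and $y''-1/5$. In Step 4, the total flow on $B$ equals $\Sigma_k$ plus a constant, and

$$
\Sigma_K-\Sigma_k=\alpha\sum_{j=k}^{K-1}(1-\tau_j)-(z_K-z_k)\ge-o(1).
$$

The move from $x^K$ to $\bar x$ adds $1-\tau_K-T_K=1/2+o(1)$ to this total.

By (19), the early paths have equal costs, and the flows of the late paths are nonincreasing in the index and less than $2\eta$. Since the paths alternate between $B'$ and $B''$, the flows on $b'$ and $b''$ differ by at most $\zeta+2\eta=o(1)$. The same is true at $\bar x$. Each of the two flows at $x^k$ is therefore at least $1/4-o(1)$ below its value at $\bar x$. In Step 3 both flows are nondecreasing, so the claim follows.

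Let $\beta\le\delta$ be a power of $\delta$ with $\beta N\le1/\delta$; it will be chosen in Step 6. Put

$$
c=\chi+e/r,\qquad c_1=c-\tau_K,\qquad W=\beta Np/\delta .
$$

Then $\chi\le c_1=o(1)$ and $W=o(1)$. Redefine

$$
s_{b'}(y)=c_1+p+\frac{2-\beta}{\beta N}(y-y')\qquad\text{for }|y-y'|\le W. \tag{20}
$$

Let $s_{b'}$ be zero for $y\le y'-1/5$, affine on $[y'-1/5,\,y'-W]$ and constant for $y\ge y'+W$, keeping it continuous. Define $s_{b''}$ in the same way, with $y''$ and $c_1-p$ in place of $y'$ and $c_1+p$.

On the pieces (20) the values differ from $c_1$ by at most $3p/\delta<\chi$. Both costs are thus nondecreasing, have values $o(1)$, and have slope at most one outside these pieces.

Also redefine $s_u(y)=\min\{y-2,c+e\}$ for $y\le\bar x_u$, keep $s_u(y)=1$ for $y\ge x^K_u$, and interpolate affinely in between. Since $0<c+e<1$ and $x_u^K-\bar x_u>1$, this cost is nondecreasing with slope at most one.

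These changes affect neither the initial assignment nor the costs on any segment traversed before iteration $K$. The rejections (18) remain valid, since they used only the arc $a$. So the run up to $x^K$, and the direction $d^K$, are unchanged.

At iteration $K$, the private arcs contribute at most $\sigma/2$ to $R(1)$, and the arcs $a,b',b''$ contribute $o(1)$. Since $\sigma\ge1$ and $\gamma<1/2$, the unit step is accepted and $x^{K+1}=\bar x$.

It remains to verify (9). At $\bar x+tv-t'w$, the path $u$ costs $c+e$ and each path of $A$ costs $\chi=c-e/r$. Each path of $B'$ costs

$$
(\tau_K-t')+c_1+p-\frac{2-\beta}\beta\,t'=c+p-\frac{2t'}\beta,
$$

and likewise each path of $B''$ costs $c-p+2t'/\beta$. Proposition 4 therefore applies. As $f$ is nonincreasing along the run, the error is at least $e\Lambda/4$ for all of the first $\Lambda/(4\beta)$ iterations of the whole run.

**Step 6: choice of the parameters.** Set $\Lambda=\sqrt{1-\rho}/(8\epsilon)$ and $E=1/\Lambda$. Let $\alpha$ be the smallest power of $\delta$ for which $24r\le\Lambda$ and $1+r+2N\le S$. If the constant $C$ in the statement is large, then $\alpha$ is as small as required above, and $\sqrt N=\Theta(Z)$.

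Let $\beta$ be the smallest integer power of $\delta$ such that

$$
2E\beta Np/\delta\ge\omega_0^{-1}(8Ep/\delta). \tag{21}
$$

Since $\omega_0^{-1}(t)\le t/4$ on $[0,4]$, inequality (21) holds whenever $\beta N\ge1$. Hence $\beta N\le1/\delta$ and $\beta\le\delta$, as Step 5 requires.

Add $4$ to the cost of $u$ and $2$ to every other arc cost, and then scale by $E$ as in (c). The demand becomes one and the costs take values in $[0,2]$.

Outside the pieces (20), all slopes are at most $2$. These parts contribute at most $2t\le\omega_0(t)/2$ to an increment over an interval of length $t\le1$. After scaling, a piece (20) has width $2EW$ and height at most $4Ep/\delta$, which is at most $\omega_0(2EW)/2$ by (21). By concavity it also contributes at most $\omega_0(t)/2$. Thus (6) holds.

The scaled error is at least $Ee/4\ge\epsilon$ for all $k\le1/(4E\beta)$. By the minimality of $\beta$,

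$$
\frac1{4E\beta}>\frac{Np}{2\,\omega_0^{-1}(8Ep/\delta)}.
$$

Since $Np=\Theta(Z)$ and $Ep=\Theta(\epsilon/Z)$, this proves (10). □

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.

[2] A. Beck, E. Pauwels, and S. Sabach. The cyclic block conditional gradient method for convex optimization problems. *SIAM Journal on Optimization*, 25:2024–2049, 2015.

[3] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23:2037–2060, 2013.

[4] I. Bomze, F. Rinaldi, and D. Zeffiro. Projection free methods on product domains. arXiv:2302.04839, 2023.

[5] G. Braun, J. Halbey, S. Pokutta, and Z. Woodstock. Flexible block-iterative analysis for the Frank-Wolfe algorithm. arXiv:2409.06931, 2024.

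[6] G. Braun, S. Pokutta, D. Tu, and S. Wright. Blended conditional gradients: the unconditioning of conditional gradients. arXiv:1805.07311, 2018.

[7] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. Decomposition methods based on projected gradient for network equilibrium problems. Optimization Online, 2011.

[8] D. Di Lorenzo, A. Galligari, and M. Sciandrone. A convergent and efficient decomposition method for the traffic assignment problem. *Computational Optimization and Applications*, 60:151–170, 2015.

[9] A. Galligari and M. Sciandrone. A convergent and fast path equilibration algorithm for the traffic assignment problem. *Optimization Methods and Software*, 33, 2018.

[10] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Mathematical Programming*, 163:85–114, 2017.

[11] G. C. Hughes. *Convergence rate analysis for iterative minimization schemes with quadratic subproblems*. Dissertation, North Carolina State University, 1981. DTIC report AD-A106715.

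[12] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435, 2013.
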